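# Three Decomposable Graphs Make Conditional Independence Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Shachter [1991] gave graphical operations that derive every graphoid consequence of a list of undirected graphs. We prove that no algorithm decides the true consequences of such a list, even when it consists of one chordal graph and two paths and the query is a marginal independence. A single reduction proves this for finite distributions, for arbitrary probability measures, and for finite or infinite database relations. Its counterexamples contain deterministic variables, so it does not cover strictly positive distributions. For discrete distributions and for relations the number three is optimal, and a fixed pattern of overlap among the graphs has a decidable implication problem exactly when it is hierarchical.

## 1. INTRODUCTION

One undirected graph is easy to reason with, since its consequences can be read off by separation. Knowledge about a system often comes instead as several graphs, each on its own set of variables. Shachter [1991] showed that node deletion and graph combination extract from such a list exactly what the graphoid axioms of Dawid [1979] extract. These axioms are complete when all premises and the conclusion involve the same variables [Geiger and Pearl, 1993], but not in general [Studený, 1992]. One may still hope that a richer graphical method would be complete for a few graphs, or for graphs that have join trees.

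This paper shows that the hope fails at three graphs. Implication is undecidable for a decomposable model together with two Markov chains, one on each part of a partition of its variables. The proof uses only the graphoid axioms and elementary properties of determination and sufficiency. It therefore applies equally to discrete variables, to general σ-fields and to database relations. We also give a short decision procedure, for discrete distributions and relations, when the vertex sets overlap hierarchically. This includes every pair of graphs, and the two results together classify all patterns of overlap.

With no bound on the number of graphs, undecidability was proved by Herrmann [1995] for relations, and by Li [2022] and Kühne and Yashfe [2022] for discrete variables. The closest work is that of Li [2024], who proved it for two Bayesian networks on discrete variables. A Bayesian network amounts to a growing sequence of moral graphs, so his result does not bound the number of undirected graphs. We take two ideas from him: imposing functional dependencies on minimal sufficient statistics, and passing through a problem with two mutual independence constraints.

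Li's functional dependencies are unrestricted, and his proof forces the variables to be uniform on finite ranges. The key result here is that dependencies leading from one independent family to the other can already simulate the word problem, with no counting at all. The restriction on the dependencies keeps the graphs chordal, and the absence of counting makes the proof independent of the interpretation.

Section 2 sets out the axioms. Section 3 represents two independent families by three graphs, and Section 4 encodes the word problem in such families and proves the main theorem. Section 5 treats the decidable patterns.

## 2. NOTATION AND BASIC CONCEPTS

We need to speak of functions of the variables as well as the variables themselves, much as in the separoids of Dawid [2001]. An **information model** has a join semilattice of **quantities**. We read $X\le Y$ as "$Y$ determines $X$", write $XY$ for the join, and write $\emptyset$ for the least quantity. A finite set of quantities stands for its join. The relation $I(X,Z,Y)$, read "$X$ is independent of $Y$ given $Z$", satisfies the following axioms.

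**Symmetry:** $I(X,Z,Y)\Rightarrow I(Y,Z,X)$.

**Decomposition and Weak Union:** $I(X,Z,YW)\Rightarrow I(X,Z,Y)$ and $I(X,ZY,W)$.

**Contraction:** $I(X,ZY,W)$ and $I(X,Z,Y)\Rightarrow I(X,Z,YW)$.

**Overlap:** $I(X,Z,Y)\Leftrightarrow I(XZ,Z,YZ)$.

**Determination:** $I(X,Z,X)\Rightarrow X\le Z$.

**Sufficiency:** for all $X,Y$ there is a quantity $S(X;Y)\le X$ such that, for every $Z\le X$, $I(X,Z,Y)$ holds if and only if $S(X;Y)\le Z$.

There are two standard kinds of model.

- In a **probability space**, the quantities are the sub-σ-fields modulo null sets. The quantity $S(X;Y)$ is generated by the conditional expectations $E[f\mid X]$ of bounded $Y$-measurable functions $f$.
- In a **relation**, that is, a nonempty set of tuples, the quantities are the partitions of the tuples. Here $I(X,Z,Y)$ is the embedded multivalued dependency [Fagin, 1977]: if $s,t$ agree on $Z$, then some tuple agrees with $s$ on $XZ$ and with $t$ on $YZ$. The partition $S(X;Y)$ merges two classes of $X$ when they meet the same classes of $Y$.

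A **linear model** consists of linear maps on a finite vector space over $\mathbb F_2$. It may be read as a relation or with the uniform distribution. Both readings make $I(X,Z,Y)$ equivalent to $\ker Z=\ker XZ+\ker YZ$.

A **multiple undirected graph** (MUG) is a finite list of undirected graphs, whose nodes are called **elements**. A model, with a quantity assigned to each element, **satisfies** the MUG if $I(X,Z,Y)$ holds whenever one of the graphs contains the disjoint sets $X,Y,Z$ and $Z$ separates $X$ from $Y$ in it. The MUG **implies** a statement in a class of models if every model of the class that satisfies the MUG satisfies the statement.

We use symmetry, decomposition, weak union and overlap without comment. With determination they give

$$I(X,Z,Y),\quad F\le XZ,\quad F\le YZ\quad\Longrightarrow\quad F\le Z. \tag{1}$$

**Lemma 1.**

(a) If $X\le X'$ and $I(X',X,Y)$, then $S(X';Y)=S(X;Y)$.

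(b) If $I(X,\emptyset,W)$ and $F\le XW$, then $S(X;FW)$ is the least $Z\le X$ with $F\le ZW$. It is unchanged if $W$ is replaced by any $W'\ge W$ with $I(X,\emptyset,W')$.

**Proof:** (a) Contraction gives $I(X',S(X;Y),Y)$, so $S(X';Y)\le S(X;Y)\le X$. Then $I(X,S(X';Y),Y)$ gives the reverse inequality.

(b) Let $Z\le X$. If $F\le ZW$, then $I(X,Z,W)$ gives $I(X,Z,FW)$. Conversely, $I(X,Z,FW)$ gives $I(X,ZW,F)$, and $F\le ZW$ follows by (1). Finally, $I(X,ZW,W')$ holds, so $F\le ZW'$ implies $F\le ZW$ by (1). Q. E. D.

## 3. THREE UNDIRECTED GRAPHS

A **two-sided system** has finitely many variables, divided into sides $A$ and $B$, and an ordered list of **requirements** $y\le X$. In each requirement, $X$ is a nonempty subset of one side and $y$ lies on the other side. Every variable must occur as some $y$ and in some $X$. A **solution** assigns quantities to the variables so that all requirements hold and any two disjoint subsets of the same side are independent.

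Separation statements cannot force a variable to be deterministic. They can, however, force two elements to communicate with all the others only through a common function. We arrange for these common functions to form a solution.

Every element below, except the spacers, is a **copy** of a variable.

- Each variable $x$ has a copy $m_x$.
- For each requirement $\varphi=(y\le X)$, the variable $y$ has a copy $t_\varphi$.
- For the same $\varphi$, each $x\in X$ has copies $u_{\varphi x},v_{\varphi x},o_{\varphi x}$.

Let $M_\varphi,U_\varphi,V_\varphi,O_\varphi$ be the sets of the $m_x,u_{\varphi x},v_{\varphi x},o_{\varphi x}$ with $x\in X$.

The graph $G$ is the union of a clique on all the $m_x$ and, for each $\varphi$, the four cliques

$$M_\varphi\cup U_\varphi,\qquad U_\varphi\cup V_\varphi,\qquad V_\varphi\cup O_\varphi,\qquad O_\varphi\cup\{t_\varphi\}.$$

It is chordal, since the order $t,o,v,u,m$ is a perfect elimination order.

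The **segment** of $x$ is the path through its copies in the order

$$m_x,\quad \text{all } v_{\varphi x},\quad \text{all copies } t_\varphi \text{ of } x,\quad \text{all } u_{\varphi x},\quad \text{all } o_{\varphi x},$$

with each group ordered by $\varphi$. Thus $u$ and $v$ occur in the opposite order from $G$. The path $H_A$ joins the segments of side $A$ end to end, with a new **spacer** element between consecutive segments. The path $H_B$ does the same for side $B$. The spacers are added to $G$ as isolated nodes.

Finally, let $u_x$ denote the first of the copies $u_{\varphi x}$, and for a set $T$ of variables put $u_T=\{u_x:x\in T\}$.

**Theorem 1.** Let $c$ be a variable of a two-sided system, and let $T$ be a set of other variables.

(a) If all solutions satisfy $I(c,\emptyset,T)$, then $\{G,H_A,H_B\}$ implies $I(u_c,\emptyset,u_T)$ in all information models.

(b) If a solution in a linear model violates $I(c,\emptyset,T)$, then some linear model satisfies $\{G,H_A,H_B\}$ and violates $I(u_c,\emptyset,u_T)$.

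**Proof:** (b) Give every copy the value of its variable, and make the spacers constant. On each of the three vertex sets, the mass function is a constant times a product of indicator functions of cliques. For the paths this uses the independence of each side. Such a factorization implies all separation statements.

(a) Take a model of the three graphs. By $G$, the spacers are independent of all other elements, so contraction removes them from any separating set. Hence the model satisfies the separations of the disjoint union of the segments of each side. We now ignore the spacers.

Fix $\varphi=(y\le X)$. In $G$, the set $M_\varphi\cup V_\varphi$ separates $U_\varphi$ from everything else. The segments of $X$ lie on one side, and in them $V_\varphi$ separates $U_\varphi$ from $M_\varphi$. By contraction, $U_\varphi$ is independent of all remaining elements given $V_\varphi$. The same argument, with $O_\varphi$ in place of $M_\varphi$, shows that $V_\varphi$ is independent of all remaining elements given $U_\varphi$.

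Fix $x\in X$, write $u=u_{\varphi x}$ and $v=v_{\varphi x}$, and let $R$ be the set of all elements other than $u,v$. Different segments of one side are independent, so one more contraction gives

$$I(u,v,R)\quad\text{and}\quad I(v,u,R).$$

These are the premises of the intersection property, at which Shachter's operations stop. Lemma 1(a) gives $S(u;R)=S(uv;R)=S(v;R)$. Calling this quantity $\bar x_\varphi$, we obtain the double Markov property [Csiszár and Körner, 1981]:

$$\bar x_\varphi\le u,\qquad \bar x_\varphi\le v,\qquad I(uv,\bar x_\varphi,R). \tag{2}$$

By (1), every element between $v$ and $u$ on the segment determines $\bar x_\varphi$. Let $\psi$ be another requirement that uses $x$. One of $u_{\psi x},v_{\psi x}$ lies between $v$ and $u$, and so determines $\bar x_\varphi$. The element $u$ determines it as well. Applying (1) to the independence in (2) for $\psi$ gives $\bar x_\varphi\le\bar x_\psi$. By symmetry these quantities are equal, and we write $\bar x$. Every copy of $x$ of the form $t_\psi$ determines $\bar x$.

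We claim that the $\bar x$ form a solution. The independence of each side follows from that of the segments. Consider $\varphi=(y\le X)$. Both $t_\varphi$ and $u_y$ determine $\bar y$, and $U_\varphi$ separates them in $G$. Hence $\bar y\le U_\varphi$. By (2),

$$I(u,\bar xW,Y)\qquad\text{whenever } W,Y\le R. \tag{3}$$

Thus $\bar y\le uW$ implies $\bar y\le\bar xW$ for $W\le R$. Replacing the members of $U_\varphi$ one at a time proves the requirement.

It follows that $\bar c$ is independent of the join of the $\bar x$ with $x\in T$. By (3) and contraction, $I(Y,\emptyset,\bar xW)$ implies $I(Y,\emptyset,uW)$ for $W,Y\le R$. We may therefore replace each $\bar x$, and then $\bar c$, by $u_x$ and $u_c$ in turn. Q. E. D.

## 4. GRAPHICAL REPRESENTATION OF THE WORD PROBLEM

### 4.1 PARTS OF VARIABLES

Fix a solution of a two-sided system, and identify the variables with their quantities. The two sides have the same join. Let $F$ be determined by this join, and let $i$ be a variable of side $A$. By Lemma 1(b), there is a least $Z\le i$ with $F\le Z(A-i)$. We call it the **part** of $i$ needed for $F$ and write it $i[F]$. Parts on side $B$ are defined in the same way. They resemble the support algebras of Schumacher and Werner [2004].

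The map $F\mapsto i[F]$ is monotone, and $i[F]=F$ when $F\le i$. By Lemma 1(b),

$$F\le iW \text{ and } W\le A-i\quad\Longrightarrow\quad i[F]=S(i;FW)\ \text{ and }\ F\le i[F]\,W. \tag{4}$$

Two variables on the same side do not affect each other. If exactly two routes lead from one to the other through the opposite side, their effects must therefore cancel. The next lemma makes this precise without assuming any algebraic structure.

**Lemma 2.** Let $i\ne j$ be variables of one side. Suppose that $j$ is determined by a set $J$ of variables of the other side, and that $k\in J$ is determined by a set $K\ni i$ of variables of the first side. Assume $I(K,\emptyset,J-k)$, and let $F\le j$.

(a) Let $k'\in J-k$. If $J-\{k,k'\}$ is determined by the first side without $i$, then $i[k[F]]\le i[k'[F]]$.

(b) If $J-k$ is determined by the first side without $i$, then $i[k[F]]=\emptyset$.

**Proof:** Let the first side be $A$. In case (a), put $D=i[k'[F]]$ and $W=k'[F]\,(J-\{k,k'\})$. In case (b), put $D=\emptyset$ and $W=J-k$. In both cases, using (4) and $F\le j\le A-i$,

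$$W\le J-k,\qquad F\le kW,\qquad FW\le D\,(A-i).$$

By (4), $k[F]=S(k;FW)$. Since $I(K,\emptyset,W)$ and $k\le K$, we have $I(K,k,FW)$. Lemma 1(a) now gives $k[F]=S(K;FW)$.

From $I(i,\emptyset,A-i)$ we obtain $I(K,\,D(K-i),\,D(A-i))$, and hence $I(K,\,D(K-i),\,FW)$. Sufficiency gives $k[F]\le D(K-i)\le D(A-i)$. This says that $i[k[F]]\le D$. Q. E. D.

### 4.2 WORDS AS WALKS

A **presentation** is a finite alphabet with distinct special letters $a_0$ and $0$, together with finitely many equations $ab=d$ between letters. The equations include $a0=0$ and $0a=0$ for all $a$. The presentation **collapses** if $a_0=0$ follows from its equations in all semigroups. It is **finitely nontrivial** if some finite semigroup satisfies the equations with $a_0\ne0$.

We use the theorem of Gurevich and Lewis [1982; 1984] that these two sets are recursively inseparable. That is, no decidable set contains all collapsing presentations and no finitely nontrivial one.

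Add a blank letter $\iota$, to be interpreted as an identity $1$. The **rules** are $ab\leftrightarrow\iota d$ for each equation, and $a\iota\leftrightarrow\iota a$ for each original letter. Suppose that the presentation collapses. Padding a derivation with blanks shows that, for all large $n$, the rules transform $\iota^na_0$ into a word containing $0$.

We build a directed graph $\Gamma$. Each vertex has a **level** modulo 6, and every arrow raises the level by one. Arrows carry words as **labels**, and the label is $1$ unless stated otherwise. Certain pairs of vertices joined by paths of two arrows are **marked**. We begin with two **hubs**, $h_0$ at level 0 and $h_1$ at level 3. The first two constructions below are made for both choices $(h,h')=(h_0,h_1)$ and $(h,h')=(h_1,h_0)$.

**Letters.** Let $m$ be large. For each letter $a$, including $\iota$, add new vertices $e_1,\dots,e_{2m+1}$ and $f_1,\dots,f_{2m}$, with arrows

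$$h\to e_\kappa,\qquad e_\kappa\to f_\kappa,\qquad e_{\kappa+1}\to f_\kappa,\qquad f_\kappa\to h'.$$

Put the label $a$ on $h\to e_\kappa$ for $\kappa\le m$, on $e_{m+1}\to f_m$, and on $f_\kappa\to h'$ for $\kappa>m$. The path $h\,e_\kappa f_\kappa h'$ is a **route** for $a$. It is **early** if $\kappa\le m$ and **late** otherwise.

Mark $(h,f_\kappa)$ for all $\kappa$; its middle vertices are $e_\kappa$ and $e_{\kappa+1}$. Mark $(e_\kappa,h')$ for $2\le\kappa\le2m$; its middle vertices are $f_{\kappa-1}$ and $f_\kappa$. For the letter $0$ only, also mark $(e_{2m+1},h')$. This pair is joined by a single path, which we call **dead**.

The remaining constructions reserve routes. We take $m$ large enough that all reserved routes can be distinct and have even indices.

**Rules.** For each rule $ab\leftrightarrow a'b'$, reserve late routes from $h$ to $h'$ for $a$ and $a'$, and early routes from $h'$ to $h$ for $b$ and $b'$. Denote their inner vertices by $e_a,f_a$ and so on, where the subscripts name the four occurrences of letters. Add new vertices $q,r,s$ and the arrows

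$$e_a,e_{a'}\to q,\qquad f_a,f_{a'},q\to r,\qquad r\to e_b,e_{b'},s,\qquad s\to f_b,f_{b'}.$$

The three arrows into $r$ have label $ab$. Mark the following pairs.

| Pair | Middle vertices | Product of labels |
|---|---|---|
| $(f_a,e_b)$, and likewise with primes | $h',\ r$ | $ab$, or the equal word $a'b'$ |
| $(e_a,r)$, and likewise with primes | $f_a,\ q$ | $ab$ |
| $(r,f_b)$, and likewise with primes | $e_b,\ s$ | $1$ |
| $(h,q)$ | $e_a,\ e_{a'}$ | $1$ |
| $(s,h)$ | $f_b,\ f_{b'}$ | $1$ |

**Supply of blanks.** Reserve one route for $\iota$ from each hub, and a late route $h_0\,e_*f_*h_1$ for $a_0$. These form a subgraph $\Lambda$ with eight vertices and nine arrows. Its only label other than $1$ is $a_0$, on $f_*\to h_1$.

For each vertex $i$ of $\Lambda$, add a **hatted** vertex $\hat\imath$ at the same level. For each arrow $i\to j$ of $\Lambda$, add $\hat\imath\to j$ with the same label. Also add $\hat\imath\to\hat\jmath$ unless $i=f_*$. For each path $i\to j\to l$ in $\Lambda$ with $i\neq f_*$, mark $(\hat\imath,l)$; its middle vertices are $\hat\jmath$ and $j$.

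Every hatted vertex has exactly one incoming arrow, which comes from a hatted vertex and has label $1$. No marked pair ends at a hatted vertex.

An **exchange** in a walk replaces one middle vertex of a marked pair by the other.

**Lemma 3.**

(a) Each marked pair is joined by no paths of two arrows other than those listed.

(b) In a semigroup satisfying the equations, with $1$ adjoined, the two paths of a marked pair have equal products of labels. A dead path has product $0$.

(c) If the presentation collapses, there is a walk ending with $\hat f_*\to h_1$, with all vertices hatted except the last, that exchanges transform into a walk containing a dead path.

**Proof:** (a) No arrow leads from an unhatted vertex to a hatted one, so the hatted vertices add no paths between unhatted pairs. No arrow leads from a hub to a vertex $s$, or from a vertex $q$ to a hub. Hence the rules add no paths between the pairs marked for letters.

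The table can be read from the arrows at $q,r,s$. Here we use that the vertex $e$ of one reserved route is never joined to the vertex $f$ of another. For the pairs $(\hat\imath,l)$, note that $\Lambda$ branches only at $h_0$, into routes for different letters.

(b) For a letter $a$, both paths from $h$ to $f_\kappa$ have product $a$ if $\kappa\le m$, and $1$ otherwise. The paths from $e_\kappa$ to $h'$ have product $1$ if $\kappa\le m$, and $a$ otherwise. This includes the dead paths. The remaining cases follow from the table and from the definition of the hatted arrows.

(c) Successive exchanges turn any route for a letter into any other route for that letter with the same ends. They also perform the rules. Indeed, they give

$$h\,e_af_a\,h'\,e_bf_b\,h\ \leftrightarrow\ h\,e_af_a\,r\,e_bf_b\,h\ \leftrightarrow\ h\,e_a\,q\,r\,s\,f_b\,h\ \leftrightarrow\ h\,e_{a'}\,q\,r\,s\,f_{b'}\,h,$$

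and the first two steps can then be reversed with primes.

Take a walk that goes many times around the hatted cycle of blanks and ends with $\hat h_0\,\hat e_*\hat f_*\,h_1$. Working backwards from its end, exchanges remove the hats from all vertices but the first. The walk then ends with routes spelling $\iota^na_0$, where $n$ is as large as we wish. The rules produce a route for $0$, and further exchanges turn it into $h\,e_{2m+1}f_{2m}h'$. Q. E. D.

### 4.3 THE MAIN THEOREM

We now turn $\Gamma$ into a two-sided system. Each vertex $j$ has two variables $x_j$ and $p_j$. If the level of $j$ is even, then $x_j$ is on side $A$ and $p_j$ is on side $B$. If it is odd, the sides are reversed. There are two further variables $c_A\in A$ and $c_B\in B$.

The set $\mathrm{In}(j)$ consists of $p_j$ and the $x_k$ with $k\to j$. If $j$ is hatted, it also contains the variable $c$ on the side of $p_j$. The requirements are as follows.

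**R1.** $x_j\le\mathrm{In}(j)$.

**R2.** $p_j$ is determined by the set consisting of
- $x_j$ and the $p_k$ with $k\to j$;
- the $x_i$ such that $i\to k\to j$ for some $k$ and $(i,j)$ is unmarked;
- the variable $c$ on the side of $x_j$, if $j$ is not hatted.

**R3.** $c_A\le c_B$ and $c_B\le c_A$.

Each requirement leads from one side to the other, and every variable occurs in both roles. The statement to be tested is $I(c_B,\emptyset,T)$, where

$$T=\{x_{h_1}\}\cup T_1\cup T_2,\qquad T_1=\mathrm{In}(h_1)-x_{\hat f_*},\qquad T_2=\mathrm{In}(\hat f_*)-c_B.$$

**Theorem 2.** From a presentation one can compute a MUG and a statement $I(u,\emptyset,Y)$ with the following properties. The MUG consists of a chordal graph and two paths whose vertex sets partition that of the chordal graph.

(a) If the presentation collapses, the MUG implies the statement in all information models.

(b) If the presentation is finitely nontrivial, some linear model satisfies the MUG and violates the statement.

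Consequently, implication from such MUGs is undecidable in every class of information models that contains the linear ones.

**Proof:** By Theorem 1 it is enough to prove the corresponding assertions for the system R1–R3 and the statement $I(c_B,\emptyset,T)$. The last sentence then follows from recursive inseparability.

(b) Let $Q$ be a finite semigroup generated by the letters, satisfying the equations, with $a_0\ne0$. Adjoin $1$, and let $L$ be the $\mathbb F_2$-space whose basis is the set of nonzero members. Words act on $L$ by right multiplication. The letter $0$ acts as the zero map, and $a_0$ does not.

Write $\alpha_{kj}$ for the label of $k\to j$. Let the variables range over $L$, subject to $c_A=c_B=c$ and

$$x_j=p_j+\sum_{k\to j}x_k\alpha_{kj}+\begin{cases}c&\text{if $j$ is hatted,}\\0&\text{otherwise.}\end{cases} \tag{5}$$

Any values on one side extend uniquely to a solution of (5): first compute the missing $x_j$, and then the missing $p_j$. This is the two-round construction of Feistel [1973]. Under the uniform distribution, each side is therefore an independent family.

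Requirements R1 and R3 are immediate. For R2, substitute (5) for each $x_k$ in the equation for $x_j$. If $(i,j)$ is marked, the coefficient of $x_i$ vanishes by Lemma 3(a,b), since the characteristic is 2. If $j$ is hatted, its single predecessor contributes a second term $c$, and the two terms cancel.

By (5), $x_{h_1}$ and $T_1$ determine $x_{\hat f_*}a_0$, while $T_2$ determines $x_{\hat f_*}+c$. Thus $T$ determines the nonconstant quantity $ca_0$, and the statement fails.

(a) Take any solution. We write $j[F]$ for $x_j[F]$.

*Consecutive inputs are independent.* If $k\to j$ and $j$ is not hatted, then

$$I(\mathrm{In}(k),\ \emptyset,\ \mathrm{In}(j)-x_k). \tag{6}$$

To see this, let $k$ have level $\ell$. By R1–R3, $\mathrm{In}(k)$ is determined by $x_k$, a variable $c$, variables $p$ of level $\ell-1$, and variables $x$ of level $\ell-2$. The set $\mathrm{In}(j)-x_k$ consists of $p_j$, of level $\ell+1$, and variables $x$ of level $\ell$ other than $x_k$. These are disjoint subsets of one side.

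*Exchanges preserve values.* Define the **value** of a walk $j_0j_1\dots j_n$ to be

$$j_0[\,j_1[\cdots j_{n-1}[x_{j_n}]\cdots]\,].$$

Let $(i,j)$ be marked, with middle vertices $k,k'$. By R2, $p_j$ is determined by the side of $x_i$ without $x_i$. By R1 and Lemma 3(a), so is every other member of $\mathrm{In}(j)-\{x_k,x_{k'}\}$.

By (6), Lemma 2(a) applies with $J=\mathrm{In}(j)$ and $K=\mathrm{In}(k)$. It also applies with $k$ and $k'$ interchanged. Hence $i[k[F]]=i[k'[F]]$ for all $F\le x_j$, and exchanges preserve the value. In the same way, Lemma 2(b) shows that a walk containing a dead path has value $\emptyset$.

*Hatted walks can be lengthened.* For hatted $j$ and $F\le x_j$, let $c[F]$ denote the part of the variable $c$ that belongs to $\mathrm{In}(j)$. If $l$ is the predecessor of $j$, then

$$c[F]\le c[\,l[F]\,]. \tag{7}$$

Suppose for definiteness that $x_j\in A$, so that $\mathrm{In}(j)=\{c_B,x_l,p_j\}$. Apply Lemma 2(a) to the variables $c_A$ and $x_j$, with $k=c_B$, $k'=x_l$ and $K=\{c_A\}$. The independence hypothesis holds because $c_A=c_B$ as quantities, and R2 gives $p_j\le A-c_A$. We obtain $c_B[F]=c_A[c_B[F]]\le c_A[l[F]]$, which is (7).

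*Conclusion.* The walk of Lemma 3(c) has value $\emptyset$. Put $F_0=\hat f_*[x_{h_1}]$. Applying (7) backwards along that walk gives $c_B[F_0]=\emptyset$. By (4), $F_0\le T_2$, and

$$x_{h_1}\le F_0T_1\le T_1T_2.$$

Now (6) gives $I(c_BT_2,\emptyset,T_1)$, and the independence of side $B$ gives $I(c_B,\emptyset,T_2)$. Contraction yields $I(c_B,\emptyset,T_1T_2)$, and hence $I(c_B,\emptyset,T)$. Q. E. D.

For finite relations, counterexamples can be enumerated. For finite distributions, the existence of a counterexample with given ranges is a decidable sentence about the reals [Tarski, 1951; Geiger and Meek, 1999]. In both cases the invalid implications are recursively enumerable, so by Theorem 2 the valid ones are not.

**Corollary 1.** For finite distributions, and for finite relations, no effective proof system is sound and complete for implication from a chordal graph and two paths. This includes every effective extension of node deletion and graph combination, even by operations that introduce new nodes.

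## 5. THE DECIDABLE PATTERNS

The **type** of an element is the set of graphs that contain it. A family of types is **hierarchical** if any two of its members are nested or disjoint. The same condition appears in the query dichotomy of Dalvi and Suciu [2007]. The types of a MUG with two graphs are always hierarchical.

In this section, "discrete" means that all ranges are finite or countable. The next proof uses the cardinality-bounding argument of Ahlswede and Körner [1975].

**Theorem 3.** For MUGs whose types are hierarchical, implication is decidable for discrete distributions and for relations. In each case it agrees with implication in finite models.

**Proof:** Let $V_1,V_2,\dots$ be the vertex sets, and let the statement be $I(X,Z,Y)$, with $X,Y,Z$ disjoint and $X,Y$ nonempty.

Suppose that no $V_l$ contains $X\cup Y\cup Z$. Put uniform bits with even sum on this set, and make all other elements constant. Every marginal on a $V_l$ is a product, so this distribution and its support are counterexamples. We may therefore assume that some $V_l$ contains the statement, and discard the elements that lie in no graph.

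Order the elements by decreasing size of type. Let $\mathrm{pa}(u)$ be the set of earlier elements whose types contain that of $u$. Whenever $u\in V_l$, this is exactly the set of earlier elements of $V_l$. A counterexample $P$ can thus be replaced by $\prod_uP(u\mid\mathrm{pa}(u))$ without changing any marginal on a $V_l$.

Process the elements in order, and suppose that $\mathrm{pa}(u)$ already has at most $N$ joint values. Fix a point at which $P(x,y,z)P(z)\ne P(x,z)P(y,z)$. These four probabilities and the distribution of $\mathrm{pa}(u)$ form a vector in $\mathbb R^{N+4}$. It is the mean of the corresponding conditional vectors given $u$, and so lies in their convex hull. By Carathéodory's theorem, there is a function $\lambda(u)\ge0$, nonzero on at most $N+5$ values, such that $\lambda P$ has the same vector.

Since the distribution of $\mathrm{pa}(u)$ is preserved, this change only replaces $P(u\mid\mathrm{pa}(u))$ by another conditional distribution. If $u\notin V_l$, the marginal on $V_l$ is unchanged. If $u\in V_l$, it is multiplied by $\lambda(u)$. That preserves every independence involving all of $V_l$, because such an independence is a factorization into two terms. Every separation in a graph extends to one of this kind. Hence $\lambda P$ is again a counterexample.

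At the end, all ranges have computable bounds, and Tarski's procedure decides whether a counterexample exists.

For a relation, first pass to the natural join of its projections on the $V_l$, which has the same projections. When processing $u$, retain one compatible value for each value of $\mathrm{pa}(u)$. Also retain the values of $u$ in two tuples that witness the violation. Delete all tuples with other values of $u$.

Projections without $u$ are unchanged. Projections with $u$ undergo a selection on one element, which preserves every independence involving all of their elements. The violation persists, so a bounded search decides implication. Q. E. D.

**Corollary 2.** Fix a family $\mathcal P$ of nonempty subsets of $\{1,\dots,n\}$, and consider MUGs with $n$ graphs whose types all lie in $\mathcal P$. For finite distributions, discrete distributions, finite relations and arbitrary relations, implication is decidable if and only if $\mathcal P$ is hierarchical. The same holds if all graphs are required to be chordal.

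**Proof:** Theorem 3 gives one direction. Otherwise there are $\sigma,\tau\in\mathcal P$ and indices $i\in\sigma\cap\tau$, $j\in\sigma-\tau$ and $l\in\tau-\sigma$. In the MUG of Theorem 2, give the elements of $H_A$ type $\sigma$ and those of $H_B$ type $\tau$. Place $G,H_A,H_B$ in positions $i,j,l$. Make every other graph complete on its prescribed vertex set. These graphs add no constraints. Q. E. D.

## 6. CONCLUSIONS

Shachter's operations decide what the graphoid axioms derive from a MUG. Once minimal sufficient statistics may also be named, a chordal graph and two paths can simulate the word problem. For discrete distributions and relations, this happens for every pattern of overlap in which two types cross, and for no other.

Two cases are not settled here. The counterexamples in Theorem 2 contain deterministic variables, so the theorem says nothing about three graphs under strict positivity. The proof of Theorem 3 uses discreteness, so for arbitrary probability measures only the undecidable half of the classification has been proved.
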